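# Augmented estimating equations for Lorenz curves and quantile shares in arbitrary finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmenting the survey weighted estimating function of a Lorenz ordinate gives the generalized empirical likelihood ratio a chi-square limit. The augmentation is derived from a density but does not contain one. We ask whether the limit survives when the finite population is an arbitrary list of incomes, and we find all possible limit laws. Wilks' theorem holds for populations drawn from a fixed distribution, even one with a gap at the quantile. Over all finite populations, however, the worst-case asymptotic coverage is exactly half the nominal level. For narrow quantile shares it tends to zero. No method can combine root-$n$ length with asymptotically exact coverage of a Lorenz ordinate for all populations. We construct a root-$n$ confidence set whose asymptotic coverage is never below the nominal level and which agrees with the augmented interval when there is no gap. Its critical value is an explicit, sharp function of one sample angle.

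## 1. Introduction

Design-based inference is attractive because the population may be any list of numbers. Inference on inequality measures usually gives up part of this freedom. Lorenz ordinates and quantile shares depend on quantiles, and their standard theory assumes a smooth underlying distribution (Beach and Davidson, 1983; Zhao et al., 2020). Incomes that are rounded, set by pay scales or divided into separate classes need not fit that assumption.

Zhao and Wu (2023) augmented the survey weighted estimating function so that it is Neyman orthogonal to the unknown quantile. They proved that the resulting generalized empirical likelihood (GEL) ratio obeys Wilks' theorem under common designs with negligible sampling fractions. In their Lorenz curve and quantile share examples, the density used in the derivation cancels. It appears neither in the statistic nor in its limit. Does their Wilks theorem then hold for every finite population, and if not, how wrong can it be?

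Earlier work does not settle this question. Stigler (1973) showed that trimmed means have non-normal limits when the distribution has a gap at a trimming quantile. Csörgő et al. (1988) described the subsequential limits of trimmed sums, and the numerator of our limit has the same form as theirs. Beare and Kaji (2026) proved that continuity of the quantile function is necessary for uniform weak convergence of the Lorenz process. These results concern unstudentized statistics.

Duchi et al. (2021) studied empirical likelihood for optimal values with non-unique optimizers. Namkoong (2026) calibrated it for directionally differentiable functions of a fixed mean vector, where the limit is the squared distance to a cone. Arbitrary finite populations produce convex curves that need not be cones. Andrews and Mikusheva (2016) bound minimum distance statistics through the maximal curvature of the null set, which is unbounded here.

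We obtain four results for a Lorenz ordinate at nominal level $1-\alpha$, under moment and nondegeneracy conditions on the population.

1. Wilks' theorem holds for every fixed superpopulation, with or without a density, including those where the point estimator is not asymptotically normal.
2. Over all sequences of finite populations, the worst-case coverage is exactly $(1-\alpha)/2$.
3. No confidence set has both root-$n$ length and limiting coverage $1-\alpha$ along all such sequences.
4. Maximizing the signed GEL ratio over nearby quantiles, with a sharp critical value, gives coverage at least $1-\alpha$ along all of them. There is no first-order cost for smooth populations.

Section 2 describes the two procedures and Section 3 states these results. Section 4 treats quantile shares, and Section 5 concludes. All proofs are in the Appendix.

## 2. Proposed Methods

### 2.1. Preliminaries

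Consider incomes $0\le Z_1\le\dots\le Z_N$, ordered only for notational convenience. Let $F_N$ be their distribution function, $Q_N(u)=Z_{\lceil Nu\rceil}$ their quantile function and $\mu_N$ their mean. For fixed $\tau\in(0,1)$, the Lorenz ordinate is $\theta_N=\mu_N^{-1}\int_0^\tau Q_N(u)\,du$. The augmented estimating function of Zhao and Wu (2023, Example 2) can be written as
$$
\psi(Z,\theta,\xi)=\tau\xi-(\xi-Z)_+-\theta Z. \tag{2.1}
$$
Let $U_N(\theta,\xi)=N^{-1}\sum_{i=1}^N\psi(Z_i,\theta,\xi)$ and $\xi_N=Q_N(\tau)$. The function $U_N(\theta_N,\cdot)$ is concave, and its maximum is $U_N(\theta_N,\xi_N)=0$. This is the conjugacy of integrated distribution and quantile functions (Ogryczak and Ruszczyński, 2002). Without ties, $\theta_N$ differs from the parameter of Zhao and Wu by $O(N^{-1})$.

A sample $\mathcal S$ is drawn with inclusion probabilities $\pi_i$ and expected size $n=\sum_i\pi_i$. For sampling with replacement, $\pi_i$ is the expected number of selections, and sums over $\mathcal S$ count repetitions. Put
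$$
\hat F(z)=\frac{\sum_{i\in\mathcal S}\pi_i^{-1}I(Z_i\le z)}{\sum_{i\in\mathcal S}\pi_i^{-1}},\qquad \hat\xi(u)=\inf\{z:\hat F(z)\ge u\},\qquad \hat\xi=\hat\xi(\tau).
$$
Let $\hat U(\theta,\xi)=N^{-1}\sum_{i\in\mathcal S}\pi_i^{-1}\psi(Z_i,\theta,\xi)$, and let $\hat\theta$ solve $\hat U(\hat\theta,\hat\xi)=0$.

As in Newey and Smith (2004), let $\rho$ be concave and twice continuously differentiable near zero, with $\rho'(0)=\rho''(0)=-1$. Define
$$
T(\theta,\xi)=2\sup_\eta\sum_{i\in\mathcal S}\big[\rho\{\eta\pi_i^{-1}\psi(Z_i,\theta,\xi)\}-\rho(0)\big],\qquad R(\theta,\xi)=\operatorname{sign}\{\hat U(\theta,\xi)\}\,T(\theta,\xi)^{1/2}.
$$
This covers empirical likelihood, exponential tilting and continuous updating. The augmented confidence set is
$$
\mathcal C=\{\theta\in[0,1]:T(\theta,\hat\xi)\le\chi^2_{1,\alpha}\},
$$
where $\chi^2_{1,\alpha}$ is the upper $\alpha$ quantile of $\chi_1^2$.

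### 2.2. A maximized ratio and its critical value

The plug-in quantile $\hat\xi$ maximizes $\hat U(\theta,\cdot)$. Thus $\mathcal C$ maximizes first and standardizes afterwards. We reverse the order. Fix $\delta=\delta_N\to0$ with $n^{1/2}\delta\to\infty$, and set
$$
R^*(\theta)=\sup_{\xi\in\hat\Xi}R(\theta,\xi),\qquad \hat\Xi=[\hat\xi(\tau-\delta),\hat\xi(\tau+\delta)].
$$
Let $\hat\omega\in[0,\pi]$ be the Euclidean angle between the vectors $\{\pi_i^{-1}\psi(Z_i,\hat\theta,\xi)\}_{i\in\mathcal S}$ at the two endpoints of $\hat\Xi$. With $\Phi$ the standard normal distribution function, define
$$
p(z,\omega)=\Phi(-z)+\frac{\omega}{2\pi}e^{-z^2/2}+\frac1\pi\int_{\omega/2}^{\pi/2}e^{-z^2/(2\cos^2\beta)}\,d\beta. \tag{2.2}
$$
This function is continuous, strictly decreasing in $z>0$ and increasing in $\omega$. Let $z_\alpha(\omega)$ solve $p(z,\omega)=\alpha$. The proposed confidence set is
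$$
\mathcal C^*=\{\theta\in[0,1]:|R^*(\theta)|\le z_\alpha(\hat\omega)\}.
$$
For $\alpha=0.05$, the critical values at $\omega=0,\pi/2,\pi$ are $1.96$, $2.06$ and $2.27$.

## 3. Main Results

Probabilities refer to the design, and limits are taken as $N\to\infty$. For arrays $y$ and $y'$ indexed by the population, write
$$
\mathbb Gy=\frac{n^{1/2}}N\sum_{i\in\mathcal S}\frac{y_i}{\pi_i},\qquad \langle y,y'\rangle=\frac n{N^2}\sum_{i=1}^N\frac{y_iy_i'}{\pi_i},\qquad \|y\|^2=\langle y,y\rangle.
$$
We use two conditions on the population and two on the design.

- **A1.** $N^{-1}\sum_iZ_i^4=O(1)$.
- **A2.** The variance of $Z_1,\dots,Z_k$, where $k=\lceil N\tau\rceil$, is bounded away from zero.
- **A3.** $n\to\infty$ and $n/N\to0$. For positive constants $c_0,c_1,c_2$, we have $c_1\le N\pi_i/n\le c_2$ for all $i$, and $\operatorname{Var}(\sum_{i\in\mathcal S}y_i)\le c_0\sum_i\pi_iy_i^2$ for all $y$.
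- **A4.** $\mathbb Gy\xrightarrow{\mathcal L}N(0,1)$ whenever $\sum_iy_i=0$, $\|y\|=1$ and $N^{-1}\sum_iy_i^4=O(1)$.

Condition A4 is the property of the design behind the chi-square limit of Zhao and Wu. Given the stated conditions on $n$ and $\pi_i$, A3 and A4 hold for PPS sampling with replacement and for Poisson sampling, by Lyapunov's theorem. They also hold for simple random and rejective sampling (Hájek, 1964). Nothing is assumed about the spacing of incomes near $\xi_N$.

### 3.1. Limit laws and worst-case coverage

Let $\mathcal H$ be the set of convex Lipschitz functions $h$ on $\mathbb R$ with $h(0)=0$, and let $h'$ denote the right derivative. Let $d_h(x,y)$ be the signed distance from $(x,y)$ to the curve $\Gamma_h=\{y+h(x)=0\}$, positive above the curve. For independent standard normal variables $X$ and $Y$, put
$$
t_h=\frac{Y+h(X)}{\{1+h'(X)^2\}^{1/2}}.
$$

**Theorem 3.1.** *Under A1–A4, every subsequence has a further subsequence along which, for some $h\in\mathcal H$,*
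$$
R(\theta_N,\hat\xi)\xrightarrow{\mathcal L}t_h,\qquad R^*(\theta_N)\xrightarrow{\mathcal L}d_h(X,Y).
$$
*Conversely, for every design satisfying A3–A4, every $h\in\mathcal H$ arises from a sequence of populations with distinct incomes in $[1,3]$ that satisfies A2.*

Up to an affine change of scale, $h'$ is the population quantile function viewed within $O(n^{-1/2})$ of $\tau$. Smooth populations give linear $h$.

**Corollary 3.1.** *Suppose that A1–A4 hold and that, for some distribution function $F$,*
$$
n^{1/2}\sup_z|F_N(z)-F(z)|\to0. \tag{3.1}
$$
*Then $T(\theta_N,\hat\xi)\xrightarrow{\mathcal L}\chi_1^2$.*

Since $n/N\to0$, condition (3.1) holds in probability when the population is an independent sample from any $F$. Atoms and gaps are allowed. The picture changes when the population may be arbitrary.

**Theorem 3.2.** *Fix any design satisfying A3–A4, any $\tau\in(0,1)$ and any GEL criterion. For every $c>0$,*
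$$
\inf\ \liminf_{N\to\infty}\Pr\{T(\theta_N,\hat\xi)\le c\}=\tfrac12\Pr(\chi_1^2\le c),
$$
*where the infimum is over sequences of populations satisfying A1–A2.*

**Remark 3.1.** The nominal 95% interval therefore has worst-case coverage 47.5%, and no fixed critical value raises this above 50%. The infimum is approached by populations with two tightly concentrated classes and a small class between them, so the bound in A2 varies from one sequence to another. There is no conflict with the theorems of Zhao and Wu, whose conditions require a consistent first-step estimator.

**Example 1.** Substantial undercoverage does not require extreme populations. Take simple random sampling and $\tau=1/2$. Spread a fraction $1/2-1/(2n^{1/2})$ of the incomes evenly over $[1,3]$, and the rest evenly over $[5,7]$. For $n=400$, the poorer class is 47.5% of the population. Formula (A.2) below gives $h(x)=M\max(x,-1)$ with $M^2=48/5$. With $z=1.96$, the limiting coverage is
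$$
\Pr\{X>-1,\ |Y+MX|\le z(1+M^2)^{1/2}\}+\Phi(-1)\Pr(|Y-M|\le z)\approx0.84.
$$
If the two classes have equal size, it is $0.95$ by Corollary 3.1.

### 3.2. Exact coverage is incompatible with root-$n$ length

One might hope that another statistic obeys Wilks' theorem for all populations and still gives short intervals. The next result rules this out. Let $|\cdot|$ denote Lebesgue measure when applied to sets.

**Theorem 3.3.** *Fix a design satisfying A3 and $\alpha\in(0,1)$. Let $\mathcal D_N$ be any confidence sets, which may use labels, weights and auxiliary randomization. Suppose that $\Pr(\theta_N\in\mathcal D_N)\to1-\alpha$ for every sequence of populations with incomes in $[1,3]$ satisfying A2. Then there are such a sequence and numbers $L_N\to\infty$ for which*
$$
\liminf_{N\to\infty}\Pr\{|\mathcal D_N|\ge L_Nn^{-1/2}\}\ge1-\alpha.
$$

**Remark 3.2.** Hirano and Porter (2012) rule out locally quantile-unbiased estimators for nondifferentiable functionals, and Bei and Navjeevan (2026) obtain related results when a gradient vanishes. Quantile unbiasedness fixes the error in each tail. Theorem 3.3 fixes only the total error, as a Wilks theorem does. Corollary 3.1 shows that the distinction matters, since the two tail errors can cancel exactly. The proof uses analytic continuation of power functions, in the tradition of Linnik (1968).

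### 3.3. Valid confidence sets

By Theorem 3.3, a valid root-$n$ procedure must be conservative for some populations. The proposed set is not conservative at any fixed superpopulation.

**Theorem 3.4.** *Suppose that A1–A4 hold.*

*(a) $\liminf\Pr(\theta_N\in\mathcal C^*)\ge1-\alpha$, and $\sup_{\theta\in\mathcal C^*}|\theta-\theta_N|=O_p(n^{-1/2})$.*

*(b) Under (3.1), $\Pr(\theta_N\in\mathcal C^*)\to1-\alpha$.*

*(c) If $Q_N(\tau+2\delta)-Q_N(\tau-2\delta)\to0$, then $\hat\omega=o_p(1)$ and $|\mathcal C^*\triangle\,\mathcal C|=o_p(n^{-1/2})$.*

*(d) For every $\omega\in[0,\pi)$, there is a sequence of populations satisfying A1–A2 along which $\hat\omega\to\omega$ in probability and $\Pr\{|R^*(\theta_N)|>z\}\to p(z,\omega)$ for all $z>0$. Moreover, over all sequences satisfying A1–A2,*
$$
\sup\ \limsup_{N\to\infty}\Pr\{R^*(\theta_N)^2>c\}=\tfrac12\Pr(\chi_1^2>c)+\tfrac12\Pr(\chi_2^2>c),\qquad c>0.
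$$

Part (d) shows that $z_\alpha(\cdot)$ is the smallest valid continuous critical function of the angle.

## 4. Quantile Shares

Bottom and top shares are determined by one Lorenz ordinate. For $0<\tau_1<\tau_2<1$, the interior share $\theta_N=\mu_N^{-1}\int_{\tau_1}^{\tau_2}Q_N$ has the augmented function
$$
\psi(Z,\theta,\xi_1,\xi_2)=\{\tau_2\xi_2-(\xi_2-Z)_+\}-\{\tau_1\xi_1-(\xi_1-Z)_+\}-\theta Z.
$$
Define $R$, $\hat\theta$ and $\mathcal C$ as before, with both quantiles plugged in. In this section A2 refers to the incomes with $\lceil N\tau_1\rceil<i\le\lceil N\tau_2\rceil$.

Form a window $\hat\Xi_j$ at each level $\tau_j$, and put
$$
R^*(\theta)=\sup_{\xi_2\in\hat\Xi_2}\ \inf_{\xi_1\in\hat\Xi_1}R(\theta,\xi_1,\xi_2).
$$
Let $\hat\omega$ be the largest angle between two vectors $\{\pi_i^{-1}\psi(Z_i,\hat\theta,\xi_1,\xi_2)\}_{i\in\mathcal S}$ whose arguments in $\hat\Xi_1\times\hat\Xi_2$ differ in one coordinate. Define
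$$
q=\Phi(-z)+\frac\omega{2\pi}e^{-z^2/2},\qquad \tilde p(z,\omega)=q+\Phi\{-2z-\Phi^{-1}(q)\}.
$$
The quantity $q$ is the classical tail probability for a Gaussian maximum over an arc (Hotelling, 1939; Davies, 1977). Let $\tilde z_\alpha(\omega)$ be the smallest $z>0$ with $\tilde p(z,\omega)\le\alpha$, and set $\mathcal C^*=\{\theta\in[0,1]:|R^*(\theta)|\le\tilde z_\alpha(\hat\omega)\}$. For $\alpha=0.05$, this critical value ranges from $1.96$ to about $2.28$.

**Theorem 4.1.** *Fix a design satisfying A3–A4, and consider sequences of populations satisfying A1–A2.*

*(a) The worst-case asymptotic coverage of $\mathcal C$ is at most $(1-\alpha)/2$. For fixed $\tau_1$, it tends to zero as $\tau_2\downarrow\tau_1$.*

*(b) The set $\mathcal C^*$ satisfies Theorem 3.4(a). It also satisfies Theorem 3.4(c) when the hypothesis of that part holds at both levels.*

## 5. Discussion

Orthogonality removes the first-order effect of a consistently estimated quantile. Near a gap the quantile cannot be estimated consistently, and its estimate affects both the estimating function and its variance. For the two-sided Lorenz interval these effects cancel when the gap lies exactly at level $\tau$. They need not cancel when it lies $O(n^{-1/2})$ away. An analysis based on a fixed superpopulation sees only the first case.

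Our results are asymptotic, and we report no simulations. For interior shares, we have not determined the exact worst-case coverage of $\mathcal C$ at fixed $(\tau_1,\tau_2)$, and we do not claim that $\tilde p$ is sharp. Stratified and clustered designs generally violate A4 and need separate treatment.

## Appendix. Technical Details and Proofs

Throughout, $C$ is a generic constant and "w.p.a.1" means with probability approaching one. Write $\bar y=N^{-1}\sum_iy_i$ and $\langle y,y'\rangle_{\mathcal S}=nN^{-2}\sum_{i\in\mathcal S}\pi_i^{-2}y_iy'_i$. By A3, $\|y\|^2$ lies between constant multiples of $\overline{y^2}$, and
$$
E\|y\|_{\mathcal S}^2=\|y\|^2,\qquad \operatorname{Var}(\mathbb Gy)\le c_0\|y\|^2,\qquad \operatorname{Var}\langle y,y'\rangle_{\mathcal S}\le Cn^{-1}\overline{y^2y'^2}. \tag{A.1}
$$

Let $e_i=k/N-I(i\le k)$ and $a_i=\psi(Z_i,\theta_N,\xi_N)$. Both arrays have mean zero. Gram–Schmidt orthogonalization gives
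$$
e=\sigma\ell_1,\qquad a=s(m_0\ell_1+\ell_2),
$$
with $\ell_1,\ell_2$ orthonormal for $\langle\cdot,\cdot\rangle$ and $\sigma,s>0$. For $i\le k$, $e_i$ is constant and $a_i$ equals $(1-\theta_N)Z_i$ plus a constant. Since $\theta_N\le\tau$, A2 bounds $s$ away from zero. The inequality $Q_N(u)\le\mu_N/(1-u)$ shows that quantiles near $\tau$ are bounded and, with A2, that $\mu_N$ is bounded away from zero. Hence $\sigma$, $s$, $\mu_N$, their reciprocals and $m_0$ are all bounded.

By A4 and the Cramér–Wold device,
$$
(X_N,Y_N):=(\mathbb G\ell_1,\mathbb G\ell_2)\xrightarrow{\mathcal L}(X,Y).
$$
By (A.1), the Gram matrix of $\ell_1,\ell_2$ for $\langle\cdot,\cdot\rangle_{\mathcal S}$ tends to the identity in probability.

Define
$$
\begin{gathered}
m(\xi)=m_0+\sigma(\xi-\xi_N)/s,\qquad g(\xi)=-n^{1/2}U_N(\theta_N,\xi)/s,\\
\xi[x]=Q_N(\tau+\sigma xn^{-1/2}),\qquad h_N(x)=\int_0^xm(\xi[u])\,du.
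\end{gathered}\tag{A.2}
$$
The function $g$ is convex and nonnegative, with $g(\xi_N)=0$. The right derivative of $m(\xi)x-g(\xi)$ in $\xi$ is $n^{1/2}\{\tau+\sigma xn^{-1/2}-F_N(\xi)\}/s$, so this function is maximized at $\xi[x]$. The maximum is convex in $x$, vanishes at zero and has subgradient $m(\xi[x])$. Therefore
$$
h_N(x)=\max_\xi\{m(\xi)x-g(\xi)\}. \tag{A.3}
$$
The slopes of $h_N$ are uniformly bounded on intervals that expand to $\mathbb R$. Every subsequence thus has a further subsequence along which $h_N\to h\in\mathcal H$ locally uniformly.

Finally, put $\Xi_\delta=[Q_N(\tau-\delta),Q_N(\tau+\delta)]$ and $\theta_b=\theta_N+bs/(\mu_Nn^{1/2})$. Let $[\cdot]_K$ denote truncation to $[-K,K]$. We first prove five lemmas.

**Lemma A1.** *Suppose that A1–A4 hold and $\delta\to0$. Fix $K$, and write $\psi$ for the array $\psi(Z_i,\theta_b,\xi)$. Uniformly in $\xi\in\Xi_\delta$ and bounded $b$,*
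$$
\mathbb G\psi/s=Y_N-b+m(\xi)X_N-g(\xi)+o_p(1),\qquad \|\psi/s-m(\xi)\ell_1-\ell_2\|_{\mathcal S}=o_p(1), \tag{A.4}
$$
$$
[R(\theta_b,\xi)]_K=\left[\frac{Y_N-b+m(\xi)X_N-g(\xi)}{\{1+m(\xi)^2\}^{1/2}}\right]_K+o_p(1). \tag{A.5}
$$
*Also, $T(\theta_b,\xi)\ge2|\mathbb G\psi|/s-O_p(1)$ uniformly in $\theta_b\in[0,1]$ and $\xi\in\Xi_\delta$.*

*Proof.* Integrating the derivative of (2.1) in $\xi$ gives
$$
\psi(Z_i,\theta_N,\xi)=a_i+(\xi-\xi_N)e_i+\int_{\xi_N}^\xi r_i(z)\,dz,
$$
where $r_i(z)=\tau-k/N+I(i\le k)-I(Z_i\le z)$. The population mean of the integral is $U_N(\theta_N,\xi)$. In the interior of $\Xi_\delta$ we have $|F_N(z)-\tau|\le\delta$, and so $\|r(z)\|^2\le C(\delta+N^{-1})$. As $\Xi_\delta$ has bounded length, (A.1) yields
$$
E\int_{\Xi_\delta}\big\{|\mathbb Gr(z)-n^{1/2}\bar r(z)|+\|r(z)\|_{\mathcal S}\big\}\,dz\to0.
$$
This proves (A.4) for $b=0$. General $b$ follows from $n^{-1/2}\mathbb GZ=\mu_N+o_p(1)$ and $\|Z\|_{\mathcal S}=O_p(1)$.

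Let $v_i=n^{1/2}\psi_i/(sN\pi_i)$, $A=\sum_{\mathcal S}v_i=\mathbb G\psi/s$ and $W=\sum_{\mathcal S}v_i^2$. For bounded $\theta_b$ we have $|v_i|\le C(1+Z_i)n^{-1/2}$, while $E\sum_{\mathcal S}(1+Z_i)^4/n^2\to0$. Hence $\max_{\mathcal S}|v_i|=o_p(1)$ and $W=O_p(1)$ uniformly. Taylor's theorem gives
$$
2\sum_{\mathcal S}\{\rho(\lambda v_i)-\rho(0)\}=-2\lambda A-\lambda^2W+o_p(1)
$$
uniformly for bounded $\lambda$. Taking $\lambda=-\operatorname{sign}A$ proves the last claim.

For bounded $b$, we have $W=1+m(\xi)^2+o_p(1)$. Fix $L$. Where $|A|\le L$, the quadratic has a bounded maximizer, and concavity of the left side gives $T=A^2/W+o_p(1)$. Where $|A|>L$, the choice $\lambda=-L\operatorname{sign}(A)/W$ gives $T\ge L^2/W-o_p(1)$. Taking $L$ large relative to $K$ proves (A.5). ∎

**Lemma A2.** *Suppose that A1–A4 hold, with $\delta$ as in Section 2.2. For each $\epsilon>0$, w.p.a.1,*
$$
\xi[X_N-\epsilon]\le\hat\xi\le\xi[X_N+\epsilon],\qquad \Xi_{\delta/2}\subset\hat\Xi\subset\Xi_{2\delta}.
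$$

*Proof.* Let $u,u'\to\tau$ be deterministic, and put $k'=\lceil Nu'\rceil$. The centred array $k'/N-I(i\le k')$ differs from $e$ by $o(1)$ in norm. By (A.1),
$$
\mathbb G\{u-I(i\le k')\}=\sigma X_N+n^{1/2}(u-u')+o_p(1).
$$
If the left side is negative, then $\hat\xi(u)\le Q_N(u')$. If it is positive, then $\hat\xi(u)\ge Q_N(u')$. Both implications allow ties.

For the first claim, take $u=\tau$ and $u'=\tau+\sigma xn^{-1/2}$, with $x$ in a finite grid of mesh $\epsilon/2$, and use tightness of $X_N$. For the second, take $u=\tau\pm\delta$ with $u'=\tau\pm\delta/2$ and with $u'=\tau\pm2\delta$. ∎

**Lemma A3.** *Under A3, for every $h\in\mathcal H$ there are populations with distinct incomes in $[1,3]$, satisfying A2, such that $h_N\to h$. They can be chosen so that $m$ maps $\Xi_{2\delta}$ into $[h'(-\infty)-o(1),h'(\infty)+o(1)]$.*

*Proof.* Put $\theta^\circ=\tau/(2-\tau)$ and $\xi^\circ=1+\theta^\circ\in(1,2)$. Then $\psi(1,\theta^\circ,\xi^\circ)=\psi(2,\theta^\circ,\xi^\circ)=0$.

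Start from the population with $Z_i^0=1+\epsilon i/N$ for $i\le k$ and $Z_i^0=2$ otherwise. Mark its associated quantities by a superscript $0$. It satisfies A2 for fixed $\epsilon>0$, and $\theta_N^0=\theta^\circ+O(\epsilon+N^{-1})$. For $\xi\in[1+\epsilon,2]$,
$$
\psi(Z^0,\theta_N^0,\xi)=s^0\{m^0(\xi)\ell_1+\ell_2^0\}+O(N^{-1}). \tag{A.6}
$$
At $\xi^\circ$ the left side is $O(\epsilon)$ for large $N$. Hence $s^0\le C\epsilon$ and $s^0m^0(\xi)=\sigma(\xi-\xi^\circ)+O(\epsilon)$. Fix $\epsilon$ so small that the image of $[1+\epsilon,2]$ under $m^0$ contains the range of $h'$ for all large $N$.

For $|i/N-\tau|\le3\delta$, replace $Z_i^0$ by
$$
(m^0)^{-1}\big(h'\{n^{1/2}(i/N-\tau)/\sigma\}\big).
$$
Then add $i/N^2$ to every income to break ties. Both steps preserve the ordering and A2. They change the left side of (A.6) by $o(1)$ in norm, uniformly in $\xi$. Evaluating at the new $\xi_N$ shows that $s=s^0+o(1)$ and that $m=m^0+o(1)$ on bounded sets. Thus $m(\xi[x])\to h'(x)$ at every continuity point of $h'$, and both claims follow. ∎

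**Lemma A4.** *For $h\in\mathcal H$ and $z>0$, $\Pr(|t_h|\le z)\ge\Phi(z)-1/2$. If $h$ is linear on each half-line, then $t_h^2\sim\chi_1^2$.*

*Proof.* The symmetry $(X,Y)\mapsto(-X,-Y)$ gives, for every slope $M$,
$$
\Pr\{X>0,\ |Y+MX|\le z(1+M^2)^{1/2}\}=\Phi(z)-1/2, \tag{A.7}
$$
and the same holds with $X<0$. This proves the second claim.

For the first, convexity lets us assume that $h$ is nondecreasing on $[0,\infty)$, after reflecting $x$ if necessary. Reflecting $Y$ as well, it suffices to prove
$$
\Pr\big[X>0,\ |Y-h(X)|\le z\{1+h'(X)^2\}^{1/2}\big]\ge\Phi(z)-1/2. \tag{A.8}
$$
Given $X$, the probability in (A.8) is continuous in $h(X)$ and $h'(X)$. By linear interpolation and bounded convergence, we may assume that $h$ is piecewise linear with finitely many knots in $(0,\infty)$. We show that removing the last knot, by prolonging the preceding piece, does not increase the probability. Induction and (A.7) then give (A.8).

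Let the last knot be $P=(x_0,h(x_0))$, with polar angle $\gamma_0\in[0,\pi/2)$. By convexity, both pieces meeting at $P$ have inclination at least $\gamma_0$. If the last piece has inclination $\gamma$, the event in (A.8), restricted to $x>x_0$, is the set of points within distance $z$ of the line through $P$ with that inclination. Call its probability $J(\gamma)$. We must show that $J$ is nondecreasing on $[\gamma_0,\pi/2)$.

Write the points with $x>x_0$ as $P+r(\cos\beta,\sin\beta)$, where $|\beta|<\pi/2$. For fixed $r$, the Gaussian density is proportional to
$$
f(\beta)=\exp\{-r|P|\cos(\beta-\gamma_0)\},
$$
which increases with $|\beta-\gamma_0|\in[0,\pi)$. A point belongs to the event exactly when $r|\sin(\beta-\gamma)|\le z$. For $r\le z$ this does not depend on $\gamma$.

For $r>z$, put $w=\arcsin(z/r)$ and extend $f$ from $(-\pi/2,\pi/2)$ with period $\pi$. The contribution of radius $r$ is proportional to $\int_{\gamma-w}^{\gamma+w}f$, whose derivative in $\gamma$ is $f(\gamma+w)-f(\gamma-w)$ almost everywhere.

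Let $D=\gamma-\gamma_0$. The angle $\gamma-w$ lies in $(-\pi/2,\pi/2)$, at distance $|D-w|$ from $\gamma_0$. The representative of $\gamma+w$ in that interval is at distance $D+w$ or $\pi-D-w$ from $\gamma_0$. Both are at least $|D-w|$, because $D,w\in[0,\pi/2]$. The derivative is therefore nonnegative. ∎

**Lemma A5.** *For $h\in\mathcal H$, let $\omega(h)=\arctan h'(\infty)-\arctan h'(-\infty)$. Then, for $z>0$,*
$$
\Pr\{|d_h(X,Y)|>z\}\le p\{z,\omega(h)\},
$$
*with equality if $h$ is linear on each half-line.*

*Proof.* Write $\omega=\omega(h)$. Since $0\in\Gamma_h$, every point of norm at most $z$ is within $z$ of the curve. Consider the circle of radius $r>z$ about the origin, and put $w=\arcsin(z/r)$.

Each of the two arms of $\Gamma_h$ contains a point of norm $(r^2-z^2)^{1/2}$. The disc of radius $z$ about such a point covers an arc of the circle with half-angle $w$, centred in the direction of that point. The chords from the origin to these two points have slopes between $-h'(\infty)$ and $-h'(-\infty)$, so their directions are at least $\pi-\omega$ apart. The two arcs therefore cover an angle of at least $\min(4w,2w+\pi-\omega)$.

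With $v=\arccos(z/r)$, the part of the circle farther than $z$ from $\Gamma_h$ has angle at most
$$
\omega+2v+(2v-\omega)_+.
$$
This is exact when both arms are rays. For the Gaussian radius $r$, we have $\Pr(r>z,\,v>\beta)=\exp\{-z^2/(2\cos^2\beta)\}$. The half-plane $\{x>z\}$ cuts out an angle $2v$, so $E\{vI(r>z)\}=\pi\Phi(-z)$. Dividing the display by $2\pi$ and integrating over $r>z$ gives (2.2). ∎

**Proof of Theorem 3.1.** Pass to a subsequence along which $h_N\to h$. By Lemma A2, both $\hat\xi$ and $\xi[X_N]$ lie in $\Xi_\delta$ w.p.a.1. The former maximizes $\mathbb G\psi$ over $\xi$. Hence (A.3) and (A.4) give
$$
m(\hat\xi)X_N-g(\hat\xi)=h_N(X_N)+o_p(1). \tag{A.9}
$$
Lemma A2 also places $m(\hat\xi)$ between subgradients of $h_N$ at $X_N\pm\epsilon_N$ w.p.a.1, for some $\epsilon_N\to0$. If $x_N\to x$ and $h$ is differentiable at $x$, then subgradients of $h_N$ at $x_N$ converge to $h'(x)$. As $h$ is differentiable almost everywhere, (A.5) and the extended continuous mapping theorem give $R(\theta_N,\hat\xi)\xrightarrow{\mathcal L}t_h$.

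Next, let $h_N^\delta$ be the maximum in (A.3) restricted to $\Xi_\delta$. It equals $h_N$ for $|x|\le n^{1/2}\delta/\sigma$. By convex conjugacy, the support function of $\{y+h_N^\delta(x)\le0\}$ equals $g(\xi)$ at the vector $(m(\xi),1)$ for $\xi\in\Xi_\delta$, and is infinite in all other directions.

The signed distance from a point $P$ to the boundary of a closed convex set is the supremum, over unit vectors $u$, of $u^\top P$ minus the support function at $u$. Thus the supremum over $\Xi_\delta$ of the fraction in (A.5) is $d_{h_N^\delta}(X_N,Y_N-b)$. Also $d_{h_N^\delta}\to d_h$ locally uniformly. Applying this with $\delta/2$ and $2\delta$, and using Lemma A2, we obtain
$$
R^*(\theta_b)=d_h(X_N,Y_N-b)+o_p(1) \tag{A.10}
$$
uniformly for bounded $b$. The converse statement is Lemma A3. ∎

**Proof of Corollary 3.1.** Let $Q$ be the quantile function of $F$, and let $\epsilon_N=\sup|F_N-F|$. We have $Q(u-\epsilon_N)\le Q_N(u)\le Q(u+\epsilon_N)$. By (3.1), $\xi[x]\to Q(\tau+)$ for $x>0$ and $\xi[x]\to Q(\tau)$ for $x<0$. Every limit $h$ is therefore linear on each half-line. Apply Theorem 3.1 and Lemma A4. ∎

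**Proof of Theorem 3.2.** Given $X$, the variable $t_h$ is normal, so its law has no atoms. By Theorem 3.1, the required infimum is $\inf_{h\in\mathcal H}\Pr(|t_h|\le z)$ with $z=c^{1/2}$. Lemma A4 bounds this below by $\Phi(z)-1/2$.

For the reverse inequality, take $h(x)=\max(Mx,-M^{1/2})$ and let $M\to\infty$. Then $t_h\to X$ on $\{X>0\}$ and $t_h\to-\infty$ on $\{X<0\}$. The coverage tends to $\Pr(0<X\le z)=\Phi(z)-1/2$. ∎

**Proof of Theorem 3.3.**

*Step 1: a family of populations.* Let $\chi$ equal $0$ on $(-\infty,0]$, $1$ on $(1,\infty)$, and $2^{-j}$ on $(2^{-j},2^{1-j}]$ for $j\ge1$. Put $H(x)=\int_0^x\chi$. Choose integers $J_N\to\infty$ with $J_Nn/N\to0$, and let $\chi_N(t)=\chi(t)I(t>2^{-J_N})$. For $(x,y)\in\mathbb R^2$, define the quantile function
$$
Q_{x,y}(u)=1+I(u>\tau/2-yn^{-1/2})+\chi_N\{n^{1/2}(u-\tau)+x\}.
$$
Form a population from the averages of $Q_{x,y}$ over the cells $((i-1)/N,i/N]$. For bounded $(x,y)$ it satisfies A2, and it has $O(J_N)$ distinct incomes, all in $[1,3]$. Its Lorenz ordinate $\theta_N(x,y)$ is continuous in $y$. Direct integration gives, locally uniformly,
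$$
n^{1/2}\{\theta_N(x,y)-\theta_N(0,0)\}\to B(x,y):=\frac{(1-\theta^\circ)y+H(x)-\theta^\circ x}{3-3\tau/2},
$$
where $\theta^\circ=\tau/(2-\tau)$.

Fix $b\in\mathbb R$ and put $\vartheta_N=\theta_N(0,0)+bn^{-1/2}$. Whenever $B(x,y)=b$, the intermediate value theorem supplies $y_N\to y$ with $\theta_N(x,y_N)=\vartheta_N$ exactly.

*Step 2: reduction to independent observations.* Assign the incomes to the units by a uniform random permutation. The hypothesis holds for every sequence of assignments, so it also holds on average. Hence $\Pr(\vartheta_N\in\mathcal D_N)\to1-\alpha$ under $(x,y_N)$.

Let $\nu=\lceil2n\rceil$. By A3, the sample has at most $\nu$ units w.p.a.1. Given such a sample, the incomes of its distinct units are distributed as an initial segment of $\nu$ draws without replacement. For an urn of $N$ balls in $c$ colours, the laws of $\nu$ draws with and without replacement differ by at most $2c\nu/N$ in variation norm (Diaconis and Freedman, 1980, Theorem 4). Cell averaging changes the law of one draw by $O(J_N/N)$.

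Consequently there is a function $\phi_N$ of $\nu$ observations, with values in $[0,1]$ and not depending on $(x,y)$, such that
$$
\Pr(\vartheta_N\in\mathcal D_N)=E_{x,y}\phi_N+o(1)
$$
uniformly for bounded $(x,y)$. Here $E_{x,y}$ refers to independent draws with quantile function $Q_{x,y}$.

*Step 3: analytic continuation.* The probabilities of the incomes $1,2,3$ tend to $\tau/2,\tau/2,1-\tau$. They differ from their values at $(0,0)$ by $n^{-1/2}(-y,\,y-x,\,x)$, and all other probabilities are unchanged. This multinomial family is therefore locally asymptotically normal. For $v_N\to v=(x,y)^\top$, the log likelihood ratio under $(0,0)$ is $v^\top\Delta_N-v^\top\Sigma v/2+o_p(1)$, where $\Delta_N\xrightarrow{\mathcal L}N(0,\Sigma)$.

Take any subsequence along which $(\phi_N,\Delta_N)$ converges in law to some $(\phi,\Delta)$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives
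$$
E_{v_N}\phi_N\to G(v):=E\{\phi\exp(v^\top\Delta-v^\top\Sigma v/2)\}.
$$
The function $G$ is real analytic on $\mathbb R^2$ and equals $1-\alpha$ on the curve $B=b$.

That curve contains segments of infinitely many lines, with distinct slopes and bounded coefficients. By analyticity, $G=1-\alpha$ on each entire line. For all but countably many $x$, these lines meet the vertical line through $x$ in a bounded infinite set, so $G(x,\cdot)\equiv1-\alpha$. By continuity, $G(0,0)=1-\alpha$.

*Step 4: length.* Since the subsequence was arbitrary, the randomly assigned population $(0,0)$ satisfies
$$
\Pr\{\theta_N(0,0)+bn^{-1/2}\in\mathcal D_N\}\to1-\alpha\qquad\text{for every }b.
$$
Let $\Lambda$ be the measure of the set of $b\in[0,L^2]$ for which this inclusion holds. Then $E\Lambda\to(1-\alpha)L^2$, and $\Lambda\le\min(L^2,n^{1/2}|\mathcal D_N|)$. It follows that
$$
\liminf\Pr(n^{1/2}|\mathcal D_N|\ge L)\ge1-\alpha-1/L.
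$$
Let $L=L_N\to\infty$ slowly. For each $N$, choose an assignment whose probability is at least the average. ∎

**Proof of Theorem 3.4.** It suffices to argue along subsequences with $h_N\to h$. By (A.4) and (A.9), $\hat\theta-\theta_N=O_p(n^{-1/2})$. The second relation in (A.4) then gives
$$
\hat\omega=\arctan m\{\hat\xi(\tau+\delta)\}-\arctan m\{\hat\xi(\tau-\delta)\}+o_p(1). \tag{A.11}
$$

(a) For each fixed $L$, the window $\hat\Xi$ contains $\xi[\pm L]$ w.p.a.1. Hence $\hat\omega\ge\omega(h)-o_p(1)$. The coverage claim follows from (A.10), Lemma A5 and the continuity of $p$ and $z_\alpha$.

For the length, (A.9) and linearity in $\theta$ show that $\max_\xi\mathbb G\psi/s=O_p(1)-b\{1+o_p(1)\}$ uniformly in $b$, with the maximum attained at $\hat\xi$. For large positive $b$, the last claim of Lemma A1 makes $R(\theta_b,\xi)$ large and negative throughout $\hat\Xi$. For large negative $b$, it makes $R(\theta_b,\hat\xi)$ large and positive. The critical values are bounded, so both $\mathcal C^*$ and $\mathcal C$ lie within $O_p(n^{-1/2})$ of $\theta_N$.

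(b) Under (3.1), $h$ is linear on each half-line. By Lemma A2, the endpoints of $\hat\Xi$ converge in probability to $Q(\tau)$ and $Q(\tau+)$. Thus $\hat\omega\to\omega(h)$ by (A.11), and Lemma A5 holds with equality.

(c) Here $m=m_0+o(1)$ on $\Xi_{2\delta}$, so $\hat\omega=o_p(1)$ and $h$ is linear. By (A.5), (A.9) and (A.10), both $R^*(\theta_b)$ and $R(\theta_b,\hat\xi)$ equal
$$
(Y_N+m_0X_N-b)/(1+m_0^2)^{1/2}+o_p(1)
$$
uniformly for bounded $b$. Combine this with the localization in (a).

(d) Apply Lemma A3 with $h(x)=|x|\tan(\omega/2)$. Its last assertion, (A.11) and the lower bound in (a) give $\hat\omega\to\omega$. Lemma A5 gives the limiting tail $p(z,\omega)$, and it bounds every limiting tail by $p(z,\pi)$. Letting $\omega\uparrow\pi$ shows that the supremum is $p(z,\pi)=\Phi(-z)+e^{-z^2/2}/2$, which is the stated mixture at $c=z^2$. ∎

**Proof of Theorem 4.1.** Define $e_j$ and $\sigma_j=\|e_j\|$ at level $\tau_j$. Put $\ell_j=e_j/\sigma_j$ and $\kappa_N=\langle\ell_1,\ell_2\rangle$. For fixed levels, $|\kappa_N|$ is bounded away from one. For fixed $\tau_1$, we also have $1-\kappa_N\le C(\tau_2-\tau_1)$.

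Decompose the estimating array at the true parameters as $s(m_{20}\ell_2-m_{10}\ell_1+\ell_3)$, where $\ell_3$ is a unit array orthogonal to $\ell_1$ and $\ell_2$. On the middle band, $e_1$ and $e_2$ are constant and the estimating array is $(1-\theta_N)Z_i$ plus a constant. Since $\theta_N\le(\tau_2-\tau_1)/(1-\tau_1)<1$, A2 bounds $s$ away from zero.

Define $m_j$, $g_j$ and $h_{jN}$ at each level as in (A.2), with $g_j(\xi)=n^{1/2}s^{-1}\int_{Q_N(\tau_j)}^\xi(F_N-\tau_j)$. Let $X_{jN}=\mathbb G\ell_j$ for $j=1,2$, and $Y_N=\mathbb G\ell_3$. The nuisance parameters enter $\psi$ additively, so the remainder bound in Lemma A1 applies to each separately, as does Lemma A2. Thus (A.5) holds with its fraction replaced by
$$
t(\xi_1,\xi_2)=\frac{Y_N-b+(m_2X_{2N}-g_2)-(m_1X_{1N}-g_1)}{(1+m_1^2+m_2^2-2\kappa_Nm_1m_2)^{1/2}}. \tag{A.12}
$$
Relation (A.9) holds at each level, so $\hat\theta-\theta_N=O_p(n^{-1/2})$.

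(a) As in Theorem 3.1, along subsequences with $\kappa_N\to\kappa$ and $h_{jN}\to h_j$, the signed plug-in ratio converges in law to
$$
\frac{Y+h_2(X_2)-h_1(X_1)}{\{1+h_1'(X_1)^2+h_2'(X_2)^2-2\kappa h_1'(X_1)h_2'(X_2)\}^{1/2}}. \tag{A.13}
$$
Here $X_1$ and $X_2$ are standard normal with correlation $\kappa$, independent of $Y$.

Every pair $h_1,h_2\in\mathcal H$ occurs. To see this, give the three bands the incomes $1$, $2+\epsilon i/N$ and $3$. Let $\theta^\circ$ be the limiting share when $\epsilon=0$. At $(\theta^\circ,2-\theta^\circ,2+\theta^\circ)$, the function $\psi$ vanishes for $Z=1,2,3$. As in Lemma A3, it follows that $s=O(\epsilon)$, and that the ranges of $m_1$ on $[1,2]$ and of $m_2$ on $[2+\epsilon,3]$ expand to $\mathbb R$ as $\epsilon\to0$. Make the replacement of Lemma A3 at each level.

Taking $h_1=0$ reduces (A.13) to $t_{h_2}$, which proves the bound $(1-\alpha)/2$.

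For narrow bands, take $h_2(x)=M|x|$ and $h_1(x)=M(|x|-c)_+$, with $c=(\tau_2-\tau_1)^{1/4}$. Let $E$ be the event that $X_1$ and $X_2$ both exceed $c$ or are both below $-c$. On $E$, (A.13) tends to $\{c\pm(X_2-X_1)\}/(2-2\kappa)^{1/2}$ as $M\to\infty$. With $z^2=\chi^2_{1,\alpha}$, the worst-case coverage is therefore at most
$$
1-\Pr(E)+2\Phi\{z-c(2-2\kappa)^{-1/2}\}.
$$
Since $1-\kappa\le Cc^4$, this tends to zero as $\tau_2\downarrow\tau_1$.

(b) Take an orthonormal basis for the span of $\ell_1,\ell_2,\ell_3$. At $b=0$, (A.12) becomes
$$
t=(w^\top P_N-g_2+g_1)/|w|,
$$
where $P_N\xrightarrow{\mathcal L}P\sim N(0,I_3)$. The vector $w=w(\xi_1,\xi_2)$ is affine with bounded coefficients, and $1\le|w|\le C$ on the windows.

Let $D_N(P_N)=\max_{\xi_2}\min_{\xi_1}t$ over the deterministic windows $\Xi_{j,\delta/2}$. Then $D_N$ is 1-Lipschitz. Choosing $\xi_1=Q_N(\tau_1)$, or $\xi_2=Q_N(\tau_2)$, and using $g_j\ge0$, gives
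$$
\min_{u\in\mathcal A_1}u^\top P_N\le D_N(P_N)\le\max_{u\in\mathcal A_2}u^\top P_N. \tag{A.14}
$$
Here $\mathcal A_j$ is the great-circle arc traced by $w/|w|$ when $\xi_j$ varies and the other argument is at its true value. By Lemma A2 and the analogue of (A.4), both arc lengths are at most $\hat\omega+o_p(1)$.

We claim that enlarging the windows within $\Xi_{j,2\delta}$ does not change $D_N(P_N)$, w.p.a.1. For any such windows, the max-min has absolute value at most $|P_N|$. It is at least $c$ exactly when
$$
\max_{\xi_2}\min_{\xi_1}\{w^\top P_N-c|w|-g_2+g_1\}\ge0.
$$
Outside $\Xi_{j,\delta/2}$, $g_j$ grows outwards at rate at least $n^{1/2}\delta/(2s)\to\infty$. The first two terms have bounded Lipschitz constants when $P_N$ and $c$ are bounded. Both extrema are therefore attained in the smaller windows, which proves the claim. Hence $R^*(\theta_N)=D_N(P_N)+o_p(1)$.

Pass to a subsequence along which $D_N\to D$ locally uniformly and both arcs converge. Let $\omega$ be the larger limiting length. The polar calculation in Lemma A5 shows that the Gaussian maximum over an arc of length $\omega\le\pi$ is at least $z$ with probability $q$. By (A.14), each of the sets $\{D\ge z\}$ and $\{D\le-z\}$ has Gaussian measure at most $q$.

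These two sets are at least $2z$ apart. The Gaussian isoperimetric inequality (Borell, 1975) states that the $r$-neighbourhood of a set of measure $q'$ has measure at least $\Phi\{\Phi^{-1}(q')+r\}$. If $q'$ is the larger of the two measures, their sum is thus at most $q'+\Phi\{-2z-\Phi^{-1}(q')\}$. This expression increases in $q'$ for $q'\ge\Phi(-z)$. For smaller $q'$, the sum is at most $2\Phi(-z)\le\tilde p(z,\omega)$. In either case,
$$
\limsup\Pr\{|R^*(\theta_N)|\ge z\}\le\Pr\{|D(P)|\ge z\}\le\tilde p(z,\omega).
$$
The function $\tilde p$ is continuous, and $\tilde z_\alpha$ is nondecreasing and lower semicontinuous. The coverage claim follows.

The length argument of Theorem 3.4(a) applies with $\xi_1$ fixed at its plug-in value for large positive $b$, and with $\xi_2$ so fixed for large negative $b$. Finally, if both windows shrink, then $w$ is constant up to $o(1)$ and $\hat\omega=o_p(1)$. Both signed ratios then equal $(w^\top P_N-b)/|w|+o_p(1)$ for bounded $b$, which gives the conclusion of Theorem 3.4(c). ∎
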